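\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\No}{\mathsf{N}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks

\title{Linear regressions with adaptive learning:\\ estimation without knowing the learning rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear regression in which the outcome depends on its own forecast is estimated from a noisy survey when the agents' learning rule is an unknown measurable function of past outcomes and exogenous variables. The main results assume Gaussian shocks, independent i.i.d.\ measurement errors and a stability condition, and they hold for almost every value of the coefficients that agents have to learn. If forecast errors are asymptotically orthogonal to the regressors, an explicit instrumental-variables estimator is strongly consistent. If orthogonality is reached at nearly the root-$n$ rate, a two-step estimator is asymptotically normal at rate $\log^{1/2}n$, with a variance that is the same for all such rules. With nonrandom regressors and Gaussian measurement errors of unknown nonsingular covariance, this variance is minimax.
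\end{abstract}

\section{Introduction}

Let an outcome $y_t$ respond to the forecast $y_t^\ee$ of economic agents according to
\begin{equation}\label{eq:model}
y_t=\delta_0^\Tr x_t+\beta_0y_t^\ee+\eps_t,\qquad t=1,2,\dots,
\end{equation}
with $k$ predetermined regressors $x_t$ and a shock $\eps_t$. If $y_t^\ee$ is the rational expectation of $y_t$, it equals $\alpha_0^\Tr x_t$ with $\alpha_0=\delta_0/(1-\beta_0)$, and $\lambda_0\coloneqq(\delta_0^\Tr,\beta_0)^\Tr$ is not identified. Agents who have to learn $\alpha_0$, as in Bray and Savin (1986) or Evans and Honkapohja (2001), make mistakes along the way, and these mistakes carry information about $\beta_0$. The standard example has $x_t=1$, $y_t^\ee=a_{t-1}$ and
\begin{equation}\label{eq:gain}
a_t=a_{t-1}+\frac{\theta_0}{t}(y_t-a_{t-1}).
\end{equation}
Least squares with a known gain is analysed by Christopeit and Massmann (2018, 2019) and Mayer (2022a); its rate is $\log^{1/2}n$ when $\theta_0(1-\beta_0)>1/2$. Mayer (2022b), the starting point of the present paper, retains this rate when $\theta_0>1$ is first fitted to a noisy survey of the forecasts. Mayer and Massmann (2023) estimate the gain from cohort panels, and Chevillon, Massmann and Mavroeidis (2010) develop identification-robust inference. In adaptive control, Liu (2026) establishes consistency at a logarithmic rate for the least-squares self-tuning regulator. In all of this work, the algorithm is known up to finitely many parameters. Yet the algorithm is the part of the model about which an econometrician knows least. Agents may differ from one another, change their gains, or use nonlinear methods.

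We show that the algorithm need not be modelled. Let $y_t^\ee$ be any measurable function of past outcomes and exogenous variables, observed only through a survey with independent i.i.d.\ errors. With Gaussian shocks and a stability condition, the following holds for almost every $\delta_0$. If forecast errors are orthogonal to $x_t$ in the long run, then $\lambda_0$ can be estimated consistently, however slowly agents learn. If orthogonality is reached at nearly the root-$n$ rate, a two-step estimator that uses no information about the rule satisfies
\begin{equation}\label{eq:headline}
\log^{1/2}n\,(\hat\beta_n-\beta_0)\stackrel{d}{\to}\No\bigg(0,\frac{(1-\beta_0)^2}{k}\,\frac{\sigma_v^4}{\sigma_\eps^4}\bigg).
\end{equation}
Here $\sigma_\eps^2$ is the variance of the shock, and $\sigma_v^2$ is the error variance once \eqref{eq:model} is written in terms of the measured variables. The rate is the one previously obtained with \eqref{eq:gain} known, and the rule has disappeared from the limit. When the regressors are nonrandom and both series have Gaussian measurement errors of unknown covariance, no estimator has a smaller worst-case risk over learning rules, except on a null set of parameters.

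The reason is that agents can find the equilibrium only by reacting to past shocks. Take $x_t=1$ and let $\bar\eps_t$ be the mean of $\eps_1,\dots,\eps_{t-1}$. Formal differentiation of the Gaussian likelihood gives
\[
\mathsf{cov}[y_t^\ee,\bar\eps_t]=\frac{\sigma_\eps^2}{t-1}\,\frac{\partial\,\Ex[y_t^\ee]}{\partial\delta_0}.
\]
If forecasts track $\delta_0/(1-\beta_0)$, these covariances should add up to about $\sigma_\eps^2\log n/(1-\beta_0)$. Running means of the data should therefore be relevant instruments under every successful rule. Proposition~\ref{prop:relevance} is a rigorous, pathwise version of this heuristic that needs no smoothness of the rule.

Several ingredients are borrowed. Treating $\delta_0$ as Gaussian to obtain results for almost every parameter is the Bayesian embedding of Sternby (1977) and Kumar (1990). That no forecaster beats the efficient one outside a null set is due to Dawid (1984) and Rissanen (1986); see also Ploberger and Phillips (2003). Their bounds concern the size of forecast mistakes, whereas \eqref{eq:headline} requires the correlation of those mistakes with an observable series. We also use the least-squares identities of Lai and Wei (1982) and Wei (1987), and the superefficiency argument of Le Cam (1953). The proofs are given in the appendices.

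\section{Asymptotic Analysis}

\subsection{Relevance of Recursive Instruments}

The econometrician observes $x_t$, a survey $z_t$ and a recorded outcome $r_t$, where
\[
z_t=y_t^\ee+u_t,\qquad r_t=y_t+w_t .
\]
Mayer (2022b) has $x_t=1$ and $w_t=0$. In terms of observables, \eqref{eq:model} becomes
\begin{equation}\label{eq:eiv}
r_t=\delta_0^\Tr x_t+\beta_0z_t+v_t,\qquad v_t\coloneqq\eps_t+w_t-\beta_0u_t,\qquad \sigma_v^2\coloneqq\mathsf{var}[v_t].
\end{equation}
The regressor $z_t$ is in general correlated with $v_t$, so an instrument is needed. A fixed lag of the data is too weak: under \eqref{eq:gain} with $\theta_0(1-\beta_0)>1/2$, its covariances with $z_t$ sum to $O(\log n)$, against sampling noise of order $n^{1/2}$.

Let $G_t\coloneqq\sum_{s\le t}x_sx_s^\Tr$, and let $t_0$ be the first date at which $G_t$ is invertible. For any series $c=\{c_t\}$, put
\[
S_t(c)\coloneqq\sum_{s\le t}x_sc_s,\qquad p_t(c)\coloneqq G_t^{-1}S_t(c),\qquad \bar c_t\coloneqq x_t^\Tr p_{t-1}(c)\quad(t>t_0),
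\]
and $\bar c_t\coloneqq0$ for $t\le t_0$. Thus $\bar c_t$ is the recursive least-squares prediction of $c_t$, which for $x_t=1$ is the mean of its past values. Our instruments are $\bar r_t$ and $\bar z_t$. We write $\ip{c}{d}\coloneqq\sum_{t_0<t\le n}c_td_t$ and $\|c\|_n^2\coloneqq\ip{c}{c}$.

\begin{assumption}\label{ass:A}
$(x_t,y_t^\ee)=R_t(\xi,y_1,\dots,y_{t-1})$ for measurable maps $R_t$ and a random element $\xi$. Neither the maps nor the law of $\xi$ vary with $\delta_0$.
\end{assumption}

\begin{assumption}\label{ass:B}
\textnormal{($a$)} $\xi$, $\{\eps_t\}$ and $\{(w_t,u_t)\}$ are independent. Both sequences are i.i.d.\ and centred, with finite fourth moments and laws that do not vary with $\delta_0$. The variance $\sigma_\eps^2$ is positive; the covariance matrix $\Omega$ of $(w_t,u_t)$ may be singular. \textnormal{($b$)} $\eps_t$ is Gaussian.
\end{assumption}

\begin{assumption}\label{ass:C}
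Almost surely, $n^{-1}G_n$ converges to a positive definite matrix $G$, and $\sum_{t\le n}(\|x_t\|^4+|y_t^\ee|^4)=O(n)$.
\end{assumption}

Fix a Borel map $\alpha:\mathbb R^k\to\mathbb R^k$ that gives the equilibrium forecast coefficients as a function of $\delta$. Set $\alpha_0\coloneqq\alpha(\delta_0)$, and let $g_t\coloneqq y_t^\ee-\alpha_0^\Tr x_t$ be the gap between the forecast and its equilibrium value. The \emph{leading case} is $\alpha(\delta)=\delta/(1-\beta_0)$ with $\beta_0\ne1$.

\begin{assumption}\label{ass:D}
\textnormal{($a$)} $\alpha$ is differentiable at $\delta_0$, and its Jacobian $\dot\alpha_0$ has trace $\mu_0\ne0$. \textnormal{($b$)} For some $\kappa\in(0,1)$, $\|\sum_{t\le n}x_tg_t\|^2=O(n\log^\kappa n)$ a.s.
\end{assumption}

A statement holds \emph{for almost every $\delta_0$} if, given the rule, $\beta_0$, the error laws and $\alpha$, there is a Lebesgue null set of values of $\delta_0$ outside which its hypotheses imply its conclusion.

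\begin{remark}\normalfont
The element $\xi$ collects exogenous regressors, initial beliefs and any randomization. Assumption~\ref{ass:A} allows lagged outcomes in $x_t$, aggregation over heterogeneous agents, and rules that are nonlinear, discontinuous or tuned to $\beta_0$. Together with Assumption~\ref{ass:B}, it excludes side information about $\delta_0$ and reactions to the measurement errors. In the leading case, $\mu_0=k/(1-\beta_0)$ and $y_t-y_t^\ee=\eps_t-(1-\beta_0)g_t$, so Assumption~\ref{ass:D}($b$) says that forecast errors become orthogonal to $x_t$ at nearly the root-$n$ rate. The forecasts themselves need not converge. Other maps $\alpha$ cover forward-looking models: if $y_t^\ee$ forecasts $y_{t+1}$ and $x_t$ is an AR(1) with coefficient $\phi\neq0$, where $\beta_0\phi\ne1$, then $\alpha(\delta)=\phi\delta/(1-\beta_0\phi)$.
\end{remark}

Define the centred variables $z_t^\st\coloneqq z_t-\alpha_0^\Tr x_t=g_t+u_t$ and $r_t^\st\coloneqq\beta_0z_t^\st+v_t$. The role of the sample size is played by
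\[
N_n\coloneqq\log n+\|\bar g\|_n^2+S_n(g)^\Tr G_n^{-1}S_n(g).
\]

\begin{proposition}\label{prop:relevance}
For almost every $\delta_0$, Assumptions \ref{ass:A}--\ref{ass:C} and \ref{ass:D}\textnormal{($a$)} imply the following a.s.
\begin{enumerate}
\item[\textnormal{a)}] For every $\eta>0$,
\[
\ip{\bar v}{z^\st}=(\sigma_\eps^2\mu_0+o(1))\log n+O(N_n^{1/2+\eta}).
\]
If Assumption \ref{ass:D}\textnormal{($b$)} also holds, then $\ip{\bar v}{z^\st}/\log n\to\sigma_\eps^2\mu_0$.
\item[\textnormal{b)}] The vector $A_n^\st\coloneqq(\ip{\bar r^\st}{z^\st},\ip{\bar z^\st}{z^\st})^\Tr$ satisfies $\liminf_n\|A_n^\st\|/N_n>0$.
\end{enumerate}
\end{proposition}

\begin{remark}\normalfont
Part b) rests on a dichotomy. When agents learn quickly, $\bar v_t$ is a relevant instrument by part a). When they learn slowly, their mistakes persist and $\bar z_t^\st$ is relevant. The null set cannot be removed in general. The rule $y_t^\ee=a^\Tr x_t$ with $a$ fixed satisfies Assumption~\ref{ass:D} in the leading case at the single point $\delta_0=(1-\beta_0)a$, where the law of the data does not depend on $\beta_0$.
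\end{remark}

\subsection{Strong Consistency}

We first take the leading case and impose no speed of learning. The difficulty is then that $\hat\alpha_n\coloneqq p_n(z)$ may centre the instruments poorly. Its accuracy is, however, revealed by the observable quantity
\[
\rho_n\coloneqq\|p_n(r)-p_n(z)\|+n^{-1/3}.
\]
We therefore centre with the full sample but form moments only up to $m_n\coloneqq\lfloor1/\rho_n\rfloor$. With $r_t^\circ\coloneqq r_t-\hat\alpha_n^\Tr x_t$ and $z_t^\circ\coloneqq z_t-\hat\alpha_n^\Tr x_t$, let
\[
\check\beta_n\coloneqq\argmin_{b\in\mathbb R}\bigg\|\sum_{t_0<t\le m_n}(\bar r_t^\circ,\bar z_t^\circ)^\Tr(r_t^\circ-bz_t^\circ)\bigg\|,\qquad\check\delta_n\coloneqq(1-\check\beta_n)\hat\alpha_n .
\]
Here and below, estimators are set to zero when they are not uniquely defined.

\begin{proposition}\label{prop:consistency}
In the leading case, let Assumptions \ref{ass:A}, \ref{ass:B}\textnormal{($a$)} and \ref{ass:C} hold, together with one of the following conditions:
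\begin{enumerate}
\item[\textnormal{($i$)}] $\eps_t$ is Gaussian, and $n^{-1}\sum_{t\le n}x_t(y_t-y_t^\ee)\to0$ a.s.;
\item[\textnormal{($ii$)}] $\eps_t$ has a positive density whose logarithm has a bounded second derivative, and $n^{-1}\sum_{t\le n}g_t^4\to0$ a.s.
\end{enumerate}
Then, for almost every $\delta_0$, a.s.\ $\rho_n\to0$ and, for every $\eta>0$,
\[
\|\check\delta_n-\delta_0\|+|\check\beta_n-\beta_0|=O\big((\log\rho_n^{-1})^{-1/2+\eta}\big).
\]
\end{proposition}

\begin{remark}\normalfont
Condition ($i$) asks of the agents only that they make no systematic errors in the long run. Condition ($ii$) admits, for instance, logistic shocks and Student shocks with four moments, provided that beliefs converge.
\end{remark}

\subsection{Two-Step Estimation and Limiting Normality}

We return to a general map $\alpha$, which the econometrician need not know. Let $c_t^\perp$ be the residual from regressing $c_t$ on $x_t$ over $t_0<t\le n$. The first step uses both instruments:
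\[
\tilde\beta_n\coloneqq\argmin_{b\in\mathbb R}\bigg\|\sum_{t_0<t\le n}(\bar r_t,\bar z_t)^\Tr(r_t^\perp-bz_t^\perp)\bigg\| .
\]
The second step uses the single instrument $q_t\coloneqq\bar r_t-\tilde\beta_n\bar z_t$, which estimates $\bar v_t+\delta_0^\Tr x_t$:
\[
\hat\beta_n\coloneqq\frac{\ip{q}{r^\perp}}{\ip{q}{z^\perp}},\qquad\hat\delta_n\coloneqq p_n(r)-\hat\beta_np_n(z),\qquad\hat\lambda_n\coloneqq(\hat\delta_n^\Tr,\hat\beta_n)^\Tr .
\]
The textbook standard error of $\hat\beta_n$ is $\hat s_n\coloneqq n^{-1/2}\|r^\perp-\hat\beta_nz^\perp\|_n\|q^\perp\|_n/|\ip{q}{z^\perp}|$. The following is our main result.

\begin{proposition}\label{prop:normality}
For almost every $\delta_0$, Assumptions \ref{ass:A}--\ref{ass:D} imply
\[
\log^{1/2}n\,(\hat\lambda_n-\lambda_0)\stackrel{d}{\to}\No\bigg(0,\;V\begin{bmatrix}\alpha_0\alpha_0^\Tr&-\alpha_0\\-\alpha_0^\Tr&1\end{bmatrix}\bigg),\qquad V\coloneqq\frac{k\,\sigma_v^4}{\mu_0^2\,\sigma_\eps^4},
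\]
and $(\hat\beta_n-\beta_0)/\hat s_n\stackrel{d}{\to}\No(0,1)$. In the leading case, $V$ is the variance in \eqref{eq:headline}.
\end{proposition}

Call a rule \emph{linear} if $x_t$ is a function of $\xi$ and $y_t^\ee$ is affine in $y_1,\dots,y_{t-1}$, with coefficients that are functions of $\xi$. For such rules, the null set and the normality of the shocks can both be dropped.

\begin{proposition}\label{prop:linear}
Let Assumption \ref{ass:A} hold with a linear rule, and let $\alpha$ be affine. Suppose that Assumptions \ref{ass:C} and \ref{ass:D} hold at every $\delta_0$ when $\eps_t\sim\No(0,\sigma_\eps^2)$. Then the conclusions of Proposition~\ref{prop:normality} hold for every $\delta_0$ and every shock distribution of variance $\sigma_\eps^2$ under which Assumptions \ref{ass:B}\textnormal{($a$)} and \ref{ass:D} are satisfied. In particular, under Assumption \ref{ass:B}\textnormal{($a$)} they hold at every $\delta_0$ for \eqref{eq:gain} with $\theta_0(1-\beta_0)>1/2$, and for its version with a constant gain $\theta_0$ such that $0<\theta_0(1-\beta_0)<2$.
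\end{proposition}

\begin{remark}\normalfont
For $x_t=1$ and $w_t=0$, the leading case gives $V=(1-\beta_0)^2(1+\beta_0^2\sigma_u^2/\sigma_\eps^2)^2$, where $\sigma_u^2\coloneqq\mathsf{var}[u_t]$. Under \eqref{eq:gain}, infeasible least squares with known gain has limiting variance $(2(1-\beta_0)\theta_0-1)/\theta_0^2$. Its maximum over $\theta_0$ is $(1-\beta_0)^2$, which equals $V$ when the survey is exact. The maximum is attained at $\theta_0(1-\beta_0)=1$, the value at which the generated-regressor effect in Mayer (2022b) vanishes. That paper allows martingale difference errors, which we do not.
\end{remark}

\subsection{Minimax Optimality}

We finally ask whether $V$ can be lowered without knowledge of the rule. Take the leading case with Gaussian errors, and fix $\sigma_\eps^2$ and a nonrandom sequence $\{x_t\}$ obeying Assumption~\ref{ass:C}. Let $\mathcal R(\beta_0)$ be the set of linear rules with these regressors that satisfy Assumptions~\ref{ass:C} and~\ref{ass:D} at every $\delta_0$. Let $\Lo\ge0$ be a bounded, continuous and even loss function that is nondecreasing on $[0,\infty)$, and let $Z\sim\No(0,1)$.

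\begin{proposition}\label{prop:minimax}
In this setting, let $\beta_n^\dagger$ be any estimator based on $\{x_t,r_t,z_t\}_{t\le n}$. For Lebesgue almost every $(\delta_0,\beta_0,\Omega)$ with $\Omega$ positive definite,
\[
\sup_{R\in\mathcal R(\beta_0)}\limsup_{n\to\infty}\Ex_R\big[\Lo\big(\log^{1/2}n\,(\beta_n^\dagger-\beta_0)\big)\big]\ge\Ex[\Lo(V^{1/2}Z)].
\]
The risk of $\hat\beta_n$ converges to the right-hand side for every $R\in\mathcal R(\beta_0)$.
\end{proposition}

\begin{remark}\normalfont
The lower bound extends to any larger class of rules. It is approached by agents who learn efficiently and then add a large transitory disturbance to their forecasts. The proof uses that all of $\Omega$ is unknown. If $w_t=0$ is known, we do not claim that the constant $V$ is optimal.
\end{remark}

\section{Conclusion}

With Gaussian shocks, a stable economy and a survey with independent errors, the absence of systematic forecast errors suffices, for almost every $\delta_0$, to estimate the feedback from expectations to outcomes. If those errors average out at nearly the root-$n$ rate, conventional instrumental-variables inference is valid and the limit does not depend on how agents learn. Agents who react to the survey's own errors, or who have other sources of information about $\delta_0$, are not covered.

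\appendix
\numberwithin{equation}{section}

\section{Preliminaries}

\textbf{Conventions.} Assumptions \ref{ass:A}, \ref{ass:B}($a$) and \ref{ass:C} are in force. The symbols $O$ and $o$ are pathwise and hold a.s., constants may be random, and $\eta>0$ is arbitrary. Predictability refers to $\mathcal F_t\coloneqq\sigma(\xi,\eps_s,w_s,u_s:s\le t)$, so that $x_t$, $G_t$, $g_t$, $1\{t>t_0\}$ and the recursive prediction of any adapted series are predictable. The agents' information is $\mathcal Y_t\coloneqq\sigma(\xi,y_1,\dots,y_t)$. Set
\[
f_t\coloneqq y_t-\beta_0y_t^\ee=\delta_0^\Tr x_t+\eps_t,\quad h_t\coloneqq x_t^\Tr G_{t-1}^{-1}x_t,\quad Q_n(c,d)\coloneqq S_n(c)^\Tr G_n^{-1}S_n(d),
\]
and $Q_n(c)\coloneqq Q_n(c,c)$. Then $h_t=O(\|x_t\|^2/t)=o(1)$ and $\bar c_t^2\le h_tQ_{t-1}(c)$. If $c_t=a^\Tr x_t$, then $\bar c_t=c_t$ for $t>t_0$.

\medskip\noindent\textbf{Summation.} If $\sum_{t\le n}|c_t|=O(n)$, summation by parts shows that $\sum_{t\le n}|c_t|t^{-s}$ is $O(n^{1-s})$, $O(\log n)$ or $O(1)$ according as $0\le s<1$, $s=1$ or $s>1$. If $n^{-1}\sum_{t\le n}c_t\to c_\infty$, then $\sum_{t\le n}c_t/t=(c_\infty+o(1))\log n$.

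Call $c$ \emph{tame} if $\sum_{t\le n}c_t^4=O(n)$. The errors, $g$, $z^\st$ and $r^\st$ are tame. For tame $c$ we have $\bar c_t=O(\|x_t\|)$, so $\bar c$ is tame. Moreover, $\sum_{t\le n}\|x_t\|^2c_t^2=O(n)$ and $c_t^2=O(t^{1/2})$, whence
\begin{equation}\label{eq:tame}
\ip{hc}{c}=O(\log n),\qquad\|hc\|_n=O(1).
\end{equation}

\medskip\noindent\textbf{Working formula.} The updating formula for residual sums of squares (Brown, Durbin and Evans, 1975) gives, for $t>t_0$,
\[
Q_t(c,d)-Q_{t-1}(c,d)=c_td_t-\frac{(c_t-\bar c_t)(d_t-\bar d_t)}{1+h_t}.
\]
Insert $(1+h_t)^{-1}=1-h_t+h_t^2/(1+h_t)$ and sum. For tame $c$ and $d$, Cauchy--Schwarz and \eqref{eq:tame} yield
\begin{equation}\label{eq:work}
\ip{\bar c}{d}+\ip{c}{\bar d}=\ip{\bar c}{\bar d}+Q_n(c,d)-\ip{hc}{d}+O(1+\|\bar c\|_n+\|\bar d\|_n).
\end{equation}

\medskip\noindent\textbf{Martingale bound.} In any filtration, let $e_t$ have conditional mean zero and let $c_t$ be predictable. On the event that the conditional variances of $e_t$ are bounded,
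\begin{equation}\label{eq:mart}
\ip{c}{e}=O(1+\|c\|_n^{1+\eta}).
\end{equation}
This follows from the local martingale convergence theorem and Kronecker's lemma; see Lai and Wei (1982, Lemma 2).

\section{Proof of Main Results}

\subsection{Proof of Proposition \ref{prop:relevance}}

\underline{Part a).} By Lemma~\ref{lem:noise}, the recursive predictions of all error terms have squared norm $O(\log n)$. Applying \eqref{eq:work} to $v$ and $g$ gives
\[
\ip{\bar v}{z^\st}=\ip{\bar v}{\bar g}+\ip{\bar v}{u}-\ip{\bar g}{v}-\ip{hg}{v}+Q_n(v,g)+O(N_n^{1/2}).
\]
The second, third and fourth terms on the right are $O(N_n^{1/2+\eta})$ by \eqref{eq:tame} and \eqref{eq:mart}. So is the fifth, because $Q_n(v)=O(\log\log n)$ and $Q_n(g)\le N_n$. Since $\bar g$ is a function of $\xi$ and $\{\eps_t\}$, Lemma~\ref{lem:survey} removes the measurement errors from the first term. Hence
\begin{equation}\label{eq:reduce}
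\ip{\bar v}{z^\st}=\ip{\bar\eps}{\bar g}+O(N_n^{1/2+\eta}).
\end{equation}
For $t>t_0$, define
\[
d_t\coloneqq\bar y_t^\ee-x_t^\Tr\alpha(p_{t-1}(f)).
\]
This is a function of $(\xi,y_1,\dots,y_{t-1})$ whose form does not involve $\delta_0$. Since $p_{t-1}(f)=\delta_0+p_{t-1}(\eps)$ and $p_{t-1}(\eps)\to0$,
\[
\bar g_t=d_t+x_t^\Tr\dot\alpha_0p_{t-1}(\eps)+o(\|x_t\|\,\|p_{t-1}(\eps)\|).
\]
Lemma~\ref{lem:noise}($ii$) shows that $\|d\|_n^2=O(N_n)$. Multiply the display by $\bar\eps_t$ and sum. Lemma~\ref{lem:bayes}, Lemma~\ref{lem:noise}($iii$) and Lemma~\ref{lem:noise}($ii$) apply to the three terms in turn, and give
\begin{equation}\label{eq:key}
\ip{\bar\eps}{\bar g}=(\sigma_\eps^2\mu_0+o(1))\log n+O(N_n^{1/2+\eta}).
\end{equation}
With \eqref{eq:reduce}, this proves the expansion. Under Assumption~\ref{ass:D}($b$), $Q_t(g)=O(\log^\kappa t)$. As $\bar g_t^2\le h_tQ_{t-1}(g)$,
\begin{equation}\label{eq:Nn}
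N_n=O(\log^{1+\kappa}n),
\end{equation}
so that $N_n^{1/2+\eta}=o(\log n)$ for small $\eta$.

\medskip\noindent\underline{Part b).} By \eqref{eq:work},
\begin{equation}\label{eq:energy}
2\ip{\bar z^\st}{z^\st}=\|\bar z^\st\|_n^2+Q_n(z^\st)-\ip{hz^\st}{z^\st}+O(N_n^{1/2}).
\end{equation}
We have $\|\bar z^\st\|_n^2\ge\|\bar g\|_n^2/2-\|\bar u\|_n^2$ and $Q_n(z^\st)\ge Q_n(g)/2-Q_n(u)$. By \eqref{eq:tame} and Lemma~\ref{lem:noise}, there is thus a finite $C>0$ such that, for large $n$,
\[
\ip{\bar z^\st}{z^\st}\ge N_n/8-C\log n .
\]
If $N_n\ge16C\log n$, the right-hand side is at least $N_n/16$. For all other large $n$, part a) gives
\[
|\ip{\bar v}{z^\st}|\ge\tfrac12\sigma_\eps^2|\mu_0|\log n\ge\sigma_\eps^2|\mu_0|N_n/(32C).
\]
The claim follows because $\ip{\bar v}{z^\st}=(1,-\beta_0)A_n^\st$.

\subsection{Proof of Proposition \ref{prop:consistency}}

We first check that $\liminf_n\|A_n^\st\|/N_n>0$. Under ($i$) this is Proposition~\ref{prop:relevance}b). Under ($ii$), $\sum_{t\le n}\|x_t\|^2g_t^2=o(n)$, and so $\ip{hz^\st}{z^\st}=\ip{hu}{u}+o(\log n)$. Lemmas~\ref{lem:noise} and~\ref{lem:survey} give
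\[
\|\bar z^\st\|_n^2=\|\bar g\|_n^2+\ip{hu}{u}+o(N_n),\qquad Q_n(z^\st)=Q_n(g)+o(N_n).
\]
Eq.~\eqref{eq:energy}, which does not use normality, becomes $2\ip{\bar z^\st}{z^\st}=\|\bar g\|_n^2+Q_n(g)+o(N_n)$. By Lemma~\ref{lem:rissanen}, this eventually exceeds a positive multiple of $N_n$.

In both cases, \eqref{eq:mart} yields
\begin{equation}\label{eq:score}
B_n^\st\coloneqq(\ip{\bar r^\st}{v},\ip{\bar z^\st}{v})^\Tr=O(N_n^{1/2+\eta}).
\end{equation}
Either condition implies $p_n(g)\to0$. From $r_t-z_t=\eps_t+w_t-u_t-(1-\beta_0)g_t$ and Lemma~\ref{lem:noise}($i$), we obtain $\rho_n\to0$ and $p_n(g)=O(\rho_n)$. Therefore $m_n\to\infty$ and $\Delta_n\coloneqq\hat\alpha_n-\alpha_0=O(\rho_n)$.

In the leading case, $r_t^\circ=r_t^\st-\Delta_n^\Tr x_t$ and $z_t^\circ=z_t^\st-\Delta_n^\Tr x_t$. All series involved are tame, so replacing $\circ$ by $\st$ changes each sum in the definition of $\check\beta_n$ by $O(m_n\rho_n)=O(1)$. Consequently, for large $n$,
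\[
|\check\beta_n-\beta_0|\le\frac{\|B_{m_n}^\st\|+O(1)}{\|A_{m_n}^\st\|-O(1)}=O(N_{m_n}^{-1/2+\eta}).
\]
Taking $\eta<1/2$ and using $N_{m_n}\ge\log m_n$ proves the claim for $\check\beta_n$. The claim for $\check\delta_n$ follows from $\Delta_n=O(\rho_n)$.

\subsection{Proof of Proposition \ref{prop:normality}}

\underline{Partialling out.} Let $c\in\{r^\st,z^\st,v\}$. Assumption~\ref{ass:D}($b$) and Lemma~\ref{lem:noise}($i$) give $\|S_t(c)\|^2=O(t\log^\kappa t)$, whence
\begin{equation}\label{eq:proj}
\|S_n(\bar c)\|\le\sum_{t_0<t\le n}\|x_t\|^2\|p_{t-1}(c)\|=O\big((n\log^\kappa n)^{1/2}\big).
\end{equation}
Since $z^\perp=(z^\st)^\perp$ and $\|S_n(v)\|^2=O(n\log\log n)$, it follows that
\begin{equation}\label{eq:partial}
\ip{\bar c}{z^\perp}=\ip{\bar c}{z^\st}+O(\log^\kappa n),\qquad\ip{\bar c}{v^\perp}=\ip{\bar c}{v}+o(\log^{1/2}n).
\end{equation}
In inner products with residuals, $\bar r$ and $\bar z$ can be replaced by $\bar r^\st$ and $\bar z^\st$, because the differences are linear in $x_t$.

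\medskip\noindent\underline{First step.} Put $A_n\coloneqq(\ip{\bar r}{z^\perp},\ip{\bar z}{z^\perp})^\Tr$ and $B_n\coloneqq(\ip{\bar r}{v^\perp},\ip{\bar z}{v^\perp})^\Tr$. By Proposition~\ref{prop:relevance}b), \eqref{eq:score} and \eqref{eq:partial}, we have $\liminf_n\|A_n\|/N_n>0$ and $B_n=O(N_n^{1/2+\eta})$. As $r^\perp=\beta_0z^\perp+v^\perp$,
\[
|\tilde\beta_n-\beta_0|\le\|B_n\|/\|A_n\|=O(N_n^{-1/2+\eta}).
\]

\medskip\noindent\underline{Second step.} By definition,
\[
\hat\beta_n-\beta_0=\frac{\ip{\bar v}{v^\perp}-(\tilde\beta_n-\beta_0)\ip{\bar z}{v^\perp}}{\ip{\bar v}{z^\perp}-(\tilde\beta_n-\beta_0)\ip{\bar z}{z^\perp}} .
\]
In absolute value, the second term of the numerator is at most $\|B_n\|^2/\|A_n\|=O(N_n^{2\eta})$, and that of the denominator is at most $\|B_n\|$. For small $\eta$, \eqref{eq:Nn} makes these bounds $o(\log^{1/2}n)$ and $o(\log n)$, respectively. Proposition~\ref{prop:relevance}a) and \eqref{eq:partial} now give
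\begin{equation}\label{eq:linear}
\log^{1/2}n\,(\hat\beta_n-\beta_0)=\frac{\ip{\bar v}{v}/\log^{1/2}n+o(1)}{\sigma_\eps^2\mu_0+o(1)} .
\end{equation}
The terms $\bar v_tv_t$ have conditional mean zero. By Lemma~\ref{lem:noise}, their conditional variances sum to $(k\sigma_v^4+o(1))\log n$, and their conditional fourth moments sum to $O(\sum_th_t^2Q_{t-1}(v)^2)=O((\log\log n)^2)$. They become square integrable if we stop just before the former sum exceeds $2k\sigma_v^4\log n$, which changes nothing with probability tending to one. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) yields $\ip{\bar v}{v}/\log^{1/2}n\stackrel{d}{\to}\No(0,k\sigma_v^4)$. The limit of $\hat\lambda_n$ follows from \eqref{eq:linear} and
\[
\hat\delta_n-\delta_0=p_n(v)-(\hat\beta_n-\beta_0)(\alpha_0+p_n(z^\st)).
\]

\medskip\noindent\underline{Standard error.} Since $\hat\beta_n\to\beta_0$ and $\|z^\perp\|_n^2=O(n)$, we have $n^{-1}\|r^\perp-\hat\beta_nz^\perp\|_n^2\to\sigma_v^2$. By \eqref{eq:proj} and the first step,
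\[
\|q^\perp\|_n=\|\bar v\|_n+O(\log^{\kappa/2}n)+O(N_n^\eta)=(1+o(1))(k\sigma_v^2\log n)^{1/2}.
\]
Hence $\hat s_n^2\log n\to V$.

\subsection{Proof of Proposition \ref{prop:linear}}

Normality and the null set entered the proofs of Propositions~\ref{prop:relevance} and~\ref{prop:normality} only through \eqref{eq:key}. Under Assumption~\ref{ass:D}, that relation is equivalent to
\[
T_n\coloneqq\ip{\bar\eps}{\bar g}/\log n-\sigma_\eps^2\mu_0\to0 .
\]
It suffices to show $T_n\stackrel{p}{\to}0$. Indeed, every subsequence then has a further one along which $T_n\to0$ a.s., and the preceding arguments apply along it.

Construct the economies for all $\delta_0$ from the same $\xi$ and $\{\eps_t\}$. Given $\xi$, the gap $g_t$ is affine in $(\delta_0,\eps_1,\dots,\eps_{t-1})$, and $\mu_0$ is constant. Thus $T_n$ is affine in $\delta_0$. With Gaussian shocks, $T_n\to0$ a.s.\ for almost every $\delta_0$, hence at $k+1$ affinely independent points, and hence everywhere.

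Now fix $\delta_0$ and condition on $\xi$. With nonrandom coefficients depending on $n$,
\[
T_n=c_0+\sum_ic_i\eps_i+\sum_{i<j}c_{ij}\eps_i\eps_j+\sum_ic_{ii}(\eps_i^2-\sigma_\eps^2).
\]
For Gaussian shocks, hypercontractivity gives $\Ex[T_n^4]\le81\Ex[T_n^2]^2$. The Paley--Zygmund inequality then gives $\Pb(T_n^2\ge\Ex[T_n^2]/2)\ge1/324$, so that $\Ex[T_n^2]\to0$. The four displayed terms are orthogonal under normality, so each tends to zero in mean square. Under any other i.i.d.\ law with the same mean and variance and a finite fourth moment, their second moments change by at most a constant factor. Hence $T_n\stackrel{p}{\to}0$.

It remains to check the two examples. For \eqref{eq:gain}, let $c\coloneqq\theta_0(1-\beta_0)>1/2$ and $\pi_t\coloneqq a_t-\alpha_0-\theta_0p_t(\eps)$. Then
\[
\pi_t=(1-c/t)\pi_{t-1}+\theta_0(1-c)p_{t-1}(\eps)/t .
\]
The last term is $O(t^{-3/2}(\log\log t)^{1/2})$. Iterating gives $a_t-\alpha_0=O((\log\log t/t)^{1/2})$, which implies Assumptions~\ref{ass:C} and~\ref{ass:D}. With a constant gain, $a_t-\alpha_0$ is a stable AR(1) and is therefore tame. Assumption~\ref{ass:D} follows from $cS_n(g)=\theta_0S_n(\eps)-(a_n-a_0)$.

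\subsection{Proof of Proposition \ref{prop:minimax}}

The assertion about $\hat\beta_n$ follows from Proposition~\ref{prop:linear}. We prove the lower bound.

\medskip\noindent\underline{Step 1: a family of economies.} Fix $\tau\in\mathbb N$, and let $\xi=\{\zeta_t\}$ be i.i.d.\ $\No(0,1)$. When $\beta_0=b\neq1$, let agents compute $f_t=y_t-by_t^\ee$ and forecast
\[
y_t^\ee=\bar f_t/(1-b)+\tau\zeta_t .
\]
This rule is linear, and $g_t=\bar\eps_t/(1-b)+\tau\zeta_t$ for $t>t_0$. It belongs to $\mathcal R(b)$ by Lemma~\ref{lem:noise}($i$), which also applies to $\zeta_t$ because $x_t$ is nonrandom, and by the estimate in \eqref{eq:proj}.

Let $H$ be the strictly lower triangular $n\times n$ matrix with $H\eps=\bar\eps$. Its Frobenius norm satisfies $\|H\|_F^2=\sum_{t_0<t\le n}h_t=(k+o(1))\log n$. The rows $t>t_0$ of $I-H$ are orthogonal with squared norms $1+h_t$, by \eqref{eq:recres} below. Hence $H$ has bounded operator norm. Put $\chi_b\coloneqq(b,1)^\Tr$ and $\mathbf e\coloneqq(1,0)^\Tr$. The vector $(r_1,\dots,r_n,z_1,\dots,z_n)^\Tr$ is Gaussian with covariance matrix
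\[
\Gamma_b=\Sigma\otimes I+\frac{\sigma_\eps^2}{1-b}\big(\chi_b\mathbf e^\Tr\otimes H+\mathbf e\chi_b^\Tr\otimes H^\Tr\big)+\frac{\sigma_\eps^2}{(1-b)^2}\chi_b\chi_b^\Tr\otimes HH^\Tr,
\]
where $\Sigma\coloneqq\Omega+\sigma_\eps^2\mathbf e\mathbf e^\Tr+\tau^2\chi_b\chi_b^\Tr$.

We vary $b$ while holding $\alpha_0$ and $\Sigma$ fixed. Thus $\delta_0=(1-b)\alpha_0$ and $\Omega$ vary with $b$, which ranges over the open set $\mathcal B$ on which $b\neq1$ and $\Omega$ is positive definite. Locally uniformly in $b\in\mathcal B$, the inverse $\Gamma_b^{-1}$ has bounded operator norm, since $\Gamma_b\ge\Omega\otimes I$. The first two derivatives of $\Gamma_b$ in $b$ have operator norm $O(1)$ and Frobenius norm $O(\log^{1/2}n)$, and they do not involve $\tau$.

\medskip\noindent\underline{Step 2: local asymptotic normality.} Compare $b$ with $b_n\coloneqq b+\gamma/\log^{1/2}n$. For $t>t_0$, both $r_t$ and $z_t$ have mean $\alpha_0^\Tr x_t$, which is fixed. The finitely many remaining means move by $o(1)$. Ignoring this changes the law by $o(1)$ in total variation. Let $Y\sim\No(0,I)$ be the data standardized under $b$, and set
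\[
K_n\coloneqq\Gamma_b^{-1/2}\Gamma_{b_n}\Gamma_b^{-1/2}-I,\qquad M_n\coloneqq\frac{\Gamma_b^{-1/2}\dot\Gamma_b\Gamma_b^{-1/2}}{\log^{1/2}n},\qquad\mathcal I_n\coloneqq\tfrac12\|M_n\|_F^2=O(1).
\]
Both matrices tend to zero in operator norm, and $\|K_n-\gamma M_n\|_F\to0$. The log-likelihood ratio is therefore
\[
-\tfrac12\log\det(I+K_n)-\tfrac12Y^\Tr\big((I+K_n)^{-1}-I\big)Y=\gamma W_n-\tfrac12\gamma^2\mathcal I_n+o_p(1),
\]
with $W_n\coloneqq(Y^\Tr M_nY-\tr M_n)/2$. Along any subsequence on which $\mathcal I_n\to\mathcal I$, Lyapunov's theorem gives $W_n\stackrel{d}{\to}\No(0,\mathcal I)$. Write $\mathcal I^+(b)\coloneqq\limsup_n\mathcal I_n$.

\medskip\noindent\underline{Step 3: the information.} We evaluate $\mathcal I^+$ at a fixed $(b,\Omega)$ for large $\tau$. The vector $\iota\coloneqq(1,-b)^\Tr$ is orthogonal to $\chi_b$. Write $\Gamma_b$ in blocks with respect to the orthonormal basis formed from $\iota$ and $\chi_b$. The first diagonal block is $\sigma_v^2\|\iota\|^{-2}I$, the off-diagonal blocks are bounded uniformly in $n$ and $\tau$, and the Schur complement of the first block is at least $\tau^2I$. Block inversion gives
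\[
\Gamma_b^{-1}=\sigma_v^{-2}\iota\iota^\Tr\otimes I+O(\tau^{-2})
\]
in operator norm, uniformly in $n$. From $\iota^\Tr\chi_b=0$ and $\iota^\Tr\dot\chi_b=\iota^\Tr\mathbf e=1$, we obtain
\[
(\iota^\Tr\otimes I)\dot\Gamma_b(\iota\otimes I)=\frac{\sigma_\eps^2}{1-b}(H+H^\Tr).
\]
Since $2\mathcal I_n\log n=\tr(\Gamma_b^{-1}\dot\Gamma_b\Gamma_b^{-1}\dot\Gamma_b)$ and $\|H+H^\Tr\|_F^2=2\|H\|_F^2$,
\begin{equation}\label{eq:info}
\mathcal I^+(b)=\frac{k\sigma_\eps^4}{(1-b)^2\sigma_v^4}+O(\tau^{-2})=\frac1V+O(\tau^{-2}).
\end{equation}

\medskip\noindent\underline{Step 4: the risk bound.} Fix $(\tau,\alpha_0,\Sigma)$. Let $\mathsf R_n(b)$ be the risk of $\beta_n^\dagger$ at $b\in\mathcal B$, and zero elsewhere. Let $\phi_s$ be the $\No(0,s^2)$ density. We claim that, for $b\in\mathcal B$,
\begin{equation}\label{eq:bayesrisk}
\liminf_n\int\mathsf R_n(b+\gamma/\log^{1/2}n)\phi_s(\gamma)\,d\gamma\ge\Ex\big[\Lo\big((\mathcal I^+(b)+s^{-2})^{-1/2}Z\big)\big].
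\end{equation}
Choose a subsequence attaining the lower limit, along which $\mathcal I_n\to\mathcal I\le\mathcal I^+(b)$ and the pair $(\log^{1/2}n\,(\beta_n^\dagger-b),W_n)$ converges weakly under $b$ in $[-\infty,\infty]\times\mathbb R$. By Step 2 and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the risks converge for each $\gamma$ to those of one randomized estimator of $\gamma$ based on $W\sim\No(\gamma\mathcal I,\mathcal I)$. In that experiment, the posterior is normal with variance $(\mathcal I+s^{-2})^{-1}$. Bounded convergence and Anderson's lemma give \eqref{eq:bayesrisk}.

Integrate \eqref{eq:bayesrisk} over a bounded Borel set $\mathcal A\subset\mathcal B$. Since $\mathsf R_n$ is uniformly bounded and translation is continuous in $L^1$,
\[
\int_{\mathcal A}\int\mathsf R_n(b+\gamma/\log^{1/2}n)\phi_s(\gamma)\,d\gamma\,db-\int_{\mathcal A}\mathsf R_n(b)\,db\to0 .
\]
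By Fatou's lemma and its reverse, $\int_{\mathcal A}\limsup_n\mathsf R_n$ is thus at least the integral of the right-hand side of \eqref{eq:bayesrisk}. As $\mathcal A$ is arbitrary,
\[
\limsup_n\mathsf R_n(b)\ge\Ex\big[\Lo\big((\mathcal I^+(b)+s^{-2})^{-1/2}Z\big)\big]\quad\text{for almost every }b\in\mathcal B .
\]
The map $(\delta_0,b,\Omega)\mapsto(\alpha_0,b,\Sigma)$ is a diffeomorphism on $\{b\ne1\}$. By Fubini's theorem, the last inequality therefore holds for almost every $(\delta_0,b,\Omega)$, simultaneously for all $s,\tau\in\mathbb N$. Let $s,\tau\to\infty$ and use \eqref{eq:info}.

\section{Auxiliary Results}

\begin{lemma}\label{lem:noise}
Let $e_t$ be a fixed linear combination of $\eps_t$, $w_t$ and $u_t$, with variance $\sigma_e^2$. Then, a.s., for every $k\times k$ matrix $J$,
\begin{align}
\|S_n(e)\|^2&=O(n\log\log n),\tag{$i$}\\
\sum_{t_0<t\le n}\|x_t\|^2\|p_{t-1}(e)\|^2&=O(\log n),\tag{$ii$}\\
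\sum_{t_0<t\le n}\bar e_t\,x_t^\Tr Jp_{t-1}(e)&=(\sigma_e^2\tr J+o(1))\log n.\tag{$iii$}
\end{align}
Moreover, $\sum_{t_0<t\le n}h_t=(k+o(1))\log n$, and both $\|\bar e\|_n^2$ and $\ip{he}{e}$ equal $(k\sigma_e^2+o(1))\log n$.
\end{lemma}

\begin{lemma}\label{lem:survey}
Let $e_t$ be a fixed linear combination of $w_t$ and $u_t$, and let each $c_t$ be a function of $\xi$ and $\{\eps_s\}$. Then $\ip{c}{\bar e}=O\big((\|c\|_n^2+\log n)^{1/2+\eta}\big)$ a.s.
\end{lemma}

\begin{lemma}\label{lem:bayes}
Let $\eps_t$ be Gaussian, and let $d_t$ be a measurable function of $(\xi,y_1,\dots,y_{t-1})$ whose form does not involve $\delta_0$. For almost every $\delta_0$, Assumption~\ref{ass:C} implies $\ip{d}{\bar\eps}=O(1+\|d\|_n^{1+\eta})$ a.s.
\end{lemma}

\begin{lemma}\label{lem:rissanen}
In the leading case, let $\eps_t$ have a positive density $\varphi$ such that $(\log\varphi)''$ is bounded. For almost every $\delta_0$, Assumption~\ref{ass:C} implies $\liminf_n\|\bar g\|_n^2/\log n>0$ a.s.
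\end{lemma}

\section{Proof of Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:noise}}

Write $S_t=S_t(e)$ and $p_t=p_t(e)$.

\underline{Part ($i$).} Truncate a coordinate of $x_te_t$ at $t^{1/3}$. The conditional probability of truncation is $O(\|x_t\|^4t^{-4/3})$, which is summable, so only finitely many terms change. Recentring the truncated terms costs $O(\sum_{t\le n}\|x_t\|^4/t)=O(\log n)$. Up to time $n$, the resulting martingale has increments bounded by $2n^{1/3}$ and predictable variation $O(n)$. Fix $C\in\mathbb N$. By the inequality of Freedman (1975), the probability that its absolute value exceeds $a$ by time $n$ while its predictable variation is at most $Cn$ is bounded by
\[
2\exp\{-a^2/(2Cn+4n^{1/3}a)\}.
\]
For $a^2=4Cn\log\log n$ and $n=2^j$, this is $j^{-2+o(1)}$. The Borel--Cantelli lemma, applied for each $C$, proves ($i$).

\underline{Part ($ii$).} The increment of the nonnegative process $\|S_t\|^2/\tr G_t$ equals
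\[
-\frac{\|x_t\|^2\|S_{t-1}\|^2}{\tr G_t\,\tr G_{t-1}}+\frac{2x_t^\Tr S_{t-1}}{\tr G_t}e_t+\frac{\|x_t\|^2e_t^2}{\tr G_t}.
\]
The middle terms sum to $o(\log n)$ by ($i$) and \eqref{eq:mart}. The last terms sum to $O(\log n)$ by tameness. Hence the first terms sum to $O(\log n)$, which is ($ii$).

\underline{Part ($iii$).} Fix a matrix $K$, and put $U_t\coloneqq S_t^\Tr Kp_t$ and $\varsigma_t\coloneqq x_t^\Tr KG_t^{-1}x_t$. From $p_t-p_{t-1}=G_t^{-1}x_t(e_t-\bar e_t)$,
\[
U_t-U_{t-1}=c_te_t+\varsigma_te_t^2-\bar e_tS_{t-1}^\Tr KG_t^{-1}x_t,
\]
where $c_t\coloneqq x_t^\Tr Kp_{t-1}+S_{t-1}^\Tr KG_t^{-1}x_t-\varsigma_t\bar e_t$ is predictable and $O(\|x_t\|\,\|p_{t-1}\|)$. By ($i$), $U_n=O(\log\log n)$. By ($ii$) and \eqref{eq:mart}, $\ip{c}{e}=o(\log n)$. Since $\sum_t\varsigma_t^2<\infty$, \eqref{eq:mart} also gives $\sum_t\varsigma_t(e_t^2-\sigma_e^2)=O(1)$. Finally, $\sum_{t\le n}x_tx_t^\Tr/t=(G+o(1))\log n$ implies $\sum_{t_0<t\le n}\varsigma_t=(\tr K+o(1))\log n$. Thus
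\[
\sum_{t_0<t\le n}\bar e_t\,x_t^\Tr G_t^{-1}K^\Tr G_{t-1}p_{t-1}=(\sigma_e^2\tr K+o(1))\log n .
\]
By linearity, this holds a.s.\ for all $K$ at once. For $K^\Tr=GJG^{-1}$ we have $G_t^{-1}K^\Tr G_{t-1}\to J$, and ($iii$) follows from ($ii$).

The choice $J=I$ gives the claim on $\|\bar e\|_n^2$. The two claims involving $h_t$ follow as for $\varsigma_t$ with $K=I$.

\subsection{Proof of Lemma \ref{lem:survey}}

Condition on $\xi$ and $\{\eps_t\}$, so that $x_t$ and $c_t$ are constants. For $t_0<s<t$,
\begin{equation}\label{eq:recres}
\mathsf{cov}[e_t-\bar e_t,e_s-\bar e_s]=-\sigma_e^2x_t^\Tr G_{t-1}^{-1}(x_s-G_{s-1}G_{s-1}^{-1}x_s)=0,
\end{equation}
and $\mathsf{var}[e_t-\bar e_t]=\sigma_e^2(1+h_t)$. Put $D_n\coloneqq\|c\|_n^2+\log n$. Let $Y_j$ be the sum of $c_t(e_t-\bar e_t)$ over those $t>t_0$ that lie in $(2^{j-1},2^j]$. The $Y_j$ are orthogonal, $\Ex[Y_j^2]=O(D_{2^j}-D_{2^{j-1}})$, and $j=O(D_{2^j})$. Hence
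\[
\sum_j\frac{\log^2(j+1)\,\Ex[Y_j^2]}{D_{2^j}^{1+2\eta}}\le C\sum_j\frac{D_{2^j}-D_{2^{j-1}}}{D_{2^j}^{1+\eta}}<\infty .
\]
By the Rademacher--Menshov theorem, $\sum_jY_j/D_{2^j}^{1/2+\eta}$ converges a.s. Kronecker's lemma gives $\ip{c}{e-\bar e}=O(D_n^{1/2+\eta})$ along $n=2^j$. By \eqref{eq:mart}, the same bound holds for $\ip{c}{e}$, and thus for $\ip{c}{\bar e}$. For $2^j<n\le2^{j+1}$, Cauchy--Schwarz and Lemma~\ref{lem:noise}($i$) bound the remaining terms by
\[
\|c\|_n\bigg(\sum_{2^j<t\le n}h_tQ_{t-1}(e)\bigg)^{1/2}=O\big((D_n\log\log n)^{1/2}\big)=O(D_n^{1/2+\eta}).
\]

\subsection{Proof of Lemma \ref{lem:bayes}}

We write $\bar\eps_t$, up to a negligible term, as the difference of two martingale differences in two different filtrations. Draw $\delta_0$ from $\No(0,\sigma_\eps^2I)$, independently of $\xi$ and the errors. Then $\eps_t$ is a martingale difference for $\mathcal Y_t\vee\sigma(\delta_0)$.

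By Assumption~\ref{ass:A}, the likelihood of $\delta_0$ given $\mathcal Y_t$ is that of a Gaussian regression of $f_s$ on $x_s$, $s\le t$. The posterior is normal with mean $\delta_t^{\mathsf B}\coloneqq(I+G_t)^{-1}S_t(f)$ and covariance $\sigma_\eps^2(I+G_t)^{-1}$. Therefore
\[
\nu_t\coloneqq f_t-x_t^\Tr\delta_{t-1}^{\mathsf B}
\]
has conditional mean zero given $\mathcal Y_{t-1}$, and its conditional variance is at most $\sigma_\eps^2(1+h_t)$ for $t>t_0$. From $G_t\delta_t^{\mathsf B}=S_t(f)-\delta_t^{\mathsf B}$ we get $\delta_t^{\mathsf B}-\delta_0=p_t(\eps)-G_t^{-1}\delta_t^{\mathsf B}$. Hence, for $t>t_0$,
\[
\bar\eps_t=\eps_t-\nu_t+x_t^\Tr G_{t-1}^{-1}\delta_{t-1}^{\mathsf B}.
\]
The sequence $d_t$ is predictable in both filtrations. On the event described in Assumption~\ref{ass:C}, \eqref{eq:mart} thus bounds both $\ip{d}{\eps}$ and $\ip{d}{\nu}$. On the same event, the last term of the display is square summable, because the martingale $\delta_t^{\mathsf B}$ converges. It contributes $O(\|d\|_n)$.

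The event that the conditions of Assumption~\ref{ass:C} hold and the bound fails therefore has probability zero under the joint law. By Fubini's theorem, it has probability zero for Lebesgue almost every fixed $\delta_0$.

\subsection{Proof of Lemma \ref{lem:rissanen}}

The argument follows Rissanen (1986). Let $\Pb_\delta$ be the law of $(\xi,y_1,y_2,\dots)$ when $\delta_0=\delta$. Let $\Pi$ be the law under which $\xi$ has the same distribution and $f_t$ has conditional density $\varphi(\,\cdot-(1-\beta_0)\bar y_t^\ee)$ given $\mathcal Y_{t-1}$. This law does not involve $\delta$. Let $\Lambda_n$ be the density of $\Pi$ with respect to $\Pb_\delta$ on $\mathcal Y_n$, and let $\mathcal E_n(\delta)\coloneqq\{n\ge t_0,\ \|p_n(f)-\delta\|\le n^{-1/3}\}$. Then
\[
\int\Pb_\delta\big(\{\Lambda_n>n^{-k/4}\}\cap\mathcal E_n(\delta)\big)\,d\delta\le n^{k/4}\int\Pi(\mathcal E_n(\delta))\,d\delta=O(n^{-k/12}).
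\]
This is summable along $n=2^j$. Under Assumption~\ref{ass:C}, $\mathcal E_n(\delta_0)$ occurs eventually by Lemma~\ref{lem:noise}($i$). For almost every $\delta_0$, the Borel--Cantelli lemma thus gives $\log\Lambda_n\le-(k/4)\log n$ for all large $n=2^j$, a.s.

On the other hand,
\[
\log\Lambda_n=O(1)+\sum_{t_0<t\le n}\big[\log\varphi(\eps_t-(1-\beta_0)\bar g_t)-\log\varphi(\eps_t)\big].
\]
The score $(\log\varphi)'(\eps_t)$ has finite variance, being Lipschitz in $\eps_t$, and it has mean $\int\varphi'=0$. Taylor's theorem and \eqref{eq:mart} give $\log\Lambda_n\ge-C(1+\|\bar g\|_n^2)$. The two bounds prove the claim along $n=2^j$, and monotonicity of $\|\bar g\|_n$ extends it to all $n$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bray, M. M. and N. E. Savin (1986). Rational expectations equilibria, learning, and model specification. \emph{Econometrica} 54, 1129--1160.

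Brown, R. L., J. Durbin and J. M. Evans (1975). Techniques for testing the constancy of regression relationships over time. \emph{Journal of the Royal Statistical Society B} 37, 149--192.

Chevillon, G., M. Massmann and S. Mavroeidis (2010). Inference in models with adaptive learning. \emph{Journal of Monetary Economics} 57, 341--351.

Christopeit, N. and M. Massmann (2018). Estimating structural parameters in regression models with adaptive learning. \emph{Econometric Theory} 34, 68--111.

Christopeit, N. and M. Massmann (2019). Strong consistency of the least squares estimator in regression models with adaptive learning. \emph{Electronic Journal of Statistics} 13, 1646--1693.

Dawid, A. P. (1984). Statistical theory: the prequential approach. \emph{Journal of the Royal Statistical Society A} 147, 278--292.

Evans, G. W. and S. Honkapohja (2001). \emph{Learning and Expectations in Macroeconomics}. Princeton University Press.

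Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability} 3, 100--118.

Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Kumar, P. R. (1990). Convergence of adaptive control schemes using least-squares parameter estimates. \emph{IEEE Transactions on Automatic Control} 35, 416--424.

Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics} 10, 154--166.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{University of California Publications in Statistics} 1, 277--330.

Liu, Z. (2026). Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.

Mayer, A. (2022a). Estimation and inference in adaptive learning models with slowly decreasing gains. \emph{Journal of Time Series Analysis} 43, 720--749.

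Mayer, A. (2022b). Two-step estimation in linear regressions with adaptive learning. arXiv preprint.

Mayer, A. and M. Massmann (2023). Least squares estimation in nonstationary nonlinear cohort panels with learning from experience. arXiv preprint.

Ploberger, W. and P. C. B. Phillips (2003). Empirical limits for time series econometric models. \emph{Econometrica} 71, 627--673.

Rissanen, J. (1986). Stochastic complexity and modeling. \emph{Annals of Statistics} 14, 1080--1100.

Sternby, J. (1977). On consistency for the method of least squares using martingale theory. \emph{IEEE Transactions on Automatic Control} 22, 346--352.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wei, C. Z. (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. \emph{Annals of Statistics} 15, 1667--1682.

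\endgroup
\end{document}
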